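\documentclass[onecolumn,10pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\K}{\mathbf{K}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A short convergence proof for coordinate descent in regularized kernel methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main convergence theorem of \citet{Dinuzzo10}. The theorem concerns coordinate descent for kernel methods with a separable convex loss and an essentially cyclic order. It states that the iterates are bounded, that their objective values tend to the minimum, and that their cluster points are optimal. The loss may be non-differentiable and the kernel matrix singular. The proof evaluates one subgradient inequality at three points, and the only theorem it takes from convex analysis is the continuity of finite convex functions. The same argument covers the fixed-point algorithm. With one further induction, it covers every order in which each coordinate is updated infinitely often.
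\end{abstract}

\section{Introduction}

Kernel machines are often trained on large datasets by changing one coefficient at a time, since such a step reads a single row of the kernel matrix. \citet{Dinuzzo10} expressed this method, and a parallel fixed-point variant, through resolvents, so that one formula covers all convex losses. Both algorithms address the problem
\begin{equation}\label{eq:problem}
\min_{c\in\R^\ell}F(c),\qquad F(c)=f(\K c)+\frac{c^T\K c}{2},
\end{equation}
where $f:\R^\ell\to\R$ is convex and bounded below, and $\K$ is a non-zero symmetric positive semidefinite matrix with entries $k_{ij}$ and columns $k_i$.

The main result of that paper, its Theorem 4, is the convergence of the coordinate method. We prove it under the same hypotheses as Theorem~\ref{thm:cd} below. The proof uses no conjugate functions, no subdifferential calculus, no spectral decomposition and no general convergence theorem. It does not need to know in advance that a solution exists.

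Section~\ref{sec:char} states a convergence criterion. Sections~\ref{sec:fp} and~\ref{sec:cd} apply it to the two algorithms and discuss earlier work. All proofs are in Appendix~B.

\section{Solution characterization}\label{sec:char}

For $\alpha>0$, let $J_\alpha=\left(\mathbf{I}+\alpha(\partial f)^{-1}\right)^{-1}$, see Appendix~A. Written out, this definition says that
\begin{equation}\label{eq:res}
c=-J_\alpha(v)\quad\Longleftrightarrow\quad -c\in\partial f\left(\frac{v+c}{\alpha}\right).
\end{equation}
We let the vector $z$ of predictions vary independently of the coefficients $c$, and put
\[
\Phi(z,c):=f(z)+c^Tz-\frac{c^T\K c}{2},\qquad\text{so that}\qquad \Phi(\K c,c)=F(c).
\]
Two properties of $\Phi$ will be used. The first is the definition of a subgradient:
\begin{equation}\label{eq:sub}
-c\in\partial f(s)\quad\Longleftrightarrow\quad \Phi(s,c)\le\Phi(z,c)\quad\text{for all } z\in\R^\ell.
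\end{equation}
The second is the expansion of a quadratic:
\begin{equation}\label{eq:quad}
\Phi(z,c-h)=\Phi(z,c)-h^T(z-\K c)-\frac{h^T\K h}{2}.
\end{equation}

These show that $c$ is optimal whenever $-c\in\partial f(\K c)$, because then
\[
F(c)\le\Phi(\K d,c)\le\Phi(\K d,d)=F(d)\qquad\text{for all } d\in\R^\ell.
\]
The algorithms maintain this inclusion with $\K c$ replaced by another point $s$. The next lemma is the corresponding statement for sequences.

\begin{lem}\label{lem}
Let $-c^k\in\partial f(s^k)$ for $k\ge k_0$, and suppose that $E_k:=\Phi(s^k,c^k)$ is non-decreasing for $k\ge k_0$.
\begin{enumerate}
\item[(a)] The sequence $c^k$ is bounded, and $E_k$ has a finite limit.
\item[(b)] If also $s^k-\K c^k\to0$, then every cluster point of $c^k$ solves \eqref{eq:problem}, and
\begin{equation}\label{eq:conv}
\lim_{k\to\infty}F(c^k)=\min_{c\in\R^\ell}F(c).
\end{equation}
\end{enumerate}
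\end{lem}

\section{Fixed-point algorithms}\label{sec:fp}

The fixed-point method starts from an arbitrary $c^0$ and changes all coefficients at once:
\begin{equation}\label{eq:fp}
c^{k+1}=-J_\alpha(\alpha\K c^k-c^k).
\end{equation}
The following result is Theorem 2 of \citet{Dinuzzo10}.

\begin{thm}\label{thm:fp}
Let $0<\alpha<2/\|\K\|_2$. Then the iterates \eqref{eq:fp} are bounded and satisfy \eqref{eq:conv}, and all their cluster points solve \eqref{eq:problem}.
\end{thm}

The original proof first constructs a fixed point. It then combines the non-expansiveness of $J_\alpha$ with a decomposition along the range and nullspace of $\K$. The theorem also follows from the theory of forward-backward splitting, which gives convergence of the whole sequence \citep{Combettes05}. We include it because it takes only a few lines once Lemma~\ref{lem} is available.

\section{Coordinate-wise iterative algorithms}\label{sec:cd}

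\subsection{Coordinate descent methods}

Suppose that $f(z)=\sum_{i=1}^\ell f_i(z_i)$ and that $k_{ii}>0$ for all $i$. Let $S_i$ denote the map $-J_\alpha$ associated with the function $f_i$ and the parameter $\alpha=1/k_{ii}$. Starting from an arbitrary $c^0$, iteration $k=0,1,\ldots$ selects an index $i=i_k$ and sets
\begin{equation}\label{eq:cd}
c_i^{k+1}=S_i\left(\frac{k_i^Tc^k}{k_{ii}}-c_i^k\right),\qquad c_j^{k+1}=c_j^k\quad(j\ne i).
\end{equation}
This is Algorithm 1 of \citet{Dinuzzo10}, run without its stopping test. Algorithm 2 of that paper computes the same sequence when $\K=\mathbf{X}\mathbf{X}^T$. The order is called \emph{essentially cyclic} if, for some integer $T$, every block of $T$ consecutive iterations selects all $\ell$ indices.

\subsection{Convergence}

The proof in \citet{Dinuzzo10} applies Zangwill's theorem with $F$ as the descent function, treating \eqref{eq:cd} as an exact line search for $F$. That step fails, because $F$ can increase. Take $\ell=2$, let all entries of $\K$ equal $1$, and let $f_1(z)=(z-1)^2/2$ and $f_2(z)=(z+1)^2/2$. Then $F(c)=1+\frac32(c_1+c_2)^2$. The first cyclic sweep from the origin visits $(0,0)$, $(\frac12,0)$ and $(\frac12,-\frac34)$, where $F$ equals $1$, $\frac{11}{8}$ and $\frac{35}{32}$.

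The theorem is nevertheless true, and it can be derived from known results by duality. The update \eqref{eq:cd} is an exact line search for the Fenchel dual $D(c)=-f^*(-c)-c^T\K c/2$. It is therefore dual coordinate ascent \citep{Hsieh08,Shalev13}, a form of Dykstra's method \citep{Boyle86,Han88,Tseng93}. One route is to make this identification, check that $D$ has compact superlevel sets, invoke a general theorem on coordinate descent \citep{Tseng01,Hong17}, and carry the conclusion back to $F$ through the optimality conditions.

The closest direct argument that we know is that of \citet{Gaffke89}, as extended to convex functions by \citet[Theorem 2.10]{Pang17}. It proves dual ascent and bounds the primal iterates by comparison with a minimizer. It then selects a subsequence using a growth bound on the multipliers, closes the duality gap along that subsequence, and returns to the full sequence. These works also allow functions with infinite values, which do not occur in \eqref{eq:problem}.

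We borrow from this literature. Our $E_k$ equals $D(c^k)$. Both its ascent inequality and the device of looking back to the last update of each coordinate appear in the works just cited. Working with stored tangent lower bounds in place of conjugates is familiar from \citet{Mairal15}. The estimate behind Lemma~\ref{lem}(a) is the usual reason why a finite convex function has a coercive conjugate.

Our contribution is to reduce the whole proof to the single inequality $E_k\le\Phi(z,c^k)$, evaluated at three points:
\begin{enumerate}
\item At $z=s^{k+1}$, it shows that $E_k$ increases by at least a multiple of the squared step.
\item At a unit vector $z$, it bounds $E_k$ and $c^k$ together.
\item At $z=\K c$, it gives $E_k\le F(c)$.
\end{enumerate}
Then $\inf F$ lies between $E_k$ and $F(c^k)$, which are values of the continuous function $\Phi$ at two points that approach each other. No limit is taken in an optimality condition, and nothing has to be carried back from a dual problem.

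\begin{thm}[Theorem 4 of \citealp{Dinuzzo10}]\label{thm:cd}
Assume that
\begin{enumerate}
\item $f(z)=\sum_{i=1}^\ell f_i(z_i)$,
\item $k_{ii}>0$ for all $i$,
\item $c^k$ is generated by \eqref{eq:cd} in an essentially cyclic order.
\end{enumerate}
Then the iterates are bounded and satisfy \eqref{eq:conv}, and all their cluster points solve \eqref{eq:problem}.
\end{thm}

The uniform bound $T$ is needed only in the last step of the proof, and it can be removed. Results for non-cyclic orders were obtained by \citet{Hundal97} for Dykstra's projection method, and by \citet{Kiwiel97} for strictly convex costs under linear constraints.

\begin{thm}\label{thm:free}
Theorem~\ref{thm:cd} remains true for every order in which each index is selected infinitely often.
\end{thm}

\section{Conclusions}

Once updated, each coefficient is minus a subgradient of its loss at a past prediction. The resulting inequality is enough to bound the iterates, make the steps vanish and identify the limit of the objective values. This proves the coordinate descent theorem of \citet{Dinuzzo10} at full strength. The same inequality handles the fixed-point method and orders with unbounded waiting times.

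\appendix

\section*{Appendix A}

Let $f:\R^\ell\to\R$ be convex. By definition, $\xi\in\partial f(s)$ means that $f(z)\ge f(s)+\xi^T(z-s)$ for all $z$. The function $f$ is continuous \citep[Corollary 10.1.1]{Rockafellar70}. Hence $F$ and $\Phi$ are continuous, and uniformly so on bounded sets.

The following standard fact serves only to make the algorithms well defined. For each $v$, the strongly convex function $s\mapsto f(s)+\frac{\alpha}{2}\|s\|_2^2-v^Ts$ has exactly one minimizer, which is the only solution of $v-\alpha s\in\partial f(s)$. Thus $J_\alpha(v)=v-\alpha s$ exists and is unique.

\section*{Appendix B}

Throughout, $h^k:=c^{k+1}-c^k$ and $E_k:=\Phi(s^k,c^k)$.

\begin{proof}[Proof of Lemma~\ref{lem}]
By \eqref{eq:sub}, we have $E_k\le\Phi(z,c^k)$ for all $z$ and all $k\ge k_0$.

(a) Let $M$ be the maximum of $f$ on the unit sphere, and take a unit vector $z$ with $z^Tc^k=-\|c^k\|_2$. Since $\K$ is positive semidefinite,
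\[
E_{k_0}\le E_k\le M-\|c^k\|_2 .
\]
So $c^k$ is bounded, and the monotone sequence $E_k$ converges.

(b) Take $z=\K c$, with $c$ arbitrary. By \eqref{eq:quad}, $E_k\le\Phi(\K c,c^k)\le\Phi(\K c,c)=F(c)$. Hence
\[
0\le F(c^k)-\inf F\le F(c^k)-E_k=\Phi(\K c^k,c^k)-\Phi(s^k,c^k).
\]
The right-hand side tends to zero, because $c^k$ is bounded, $s^k-\K c^k\to0$, and $\Phi$ is uniformly continuous on bounded sets. By continuity, $F$ attains its infimum at every cluster point of $c^k$, and cluster points exist by (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fp}]
Put $s^{k+1}:=\K c^k+h^k/\alpha$. Then $-c^{k+1}\in\partial f(s^{k+1})$ by \eqref{eq:res}, and
\[
s^{k+1}-\K c^{k+1}=(\alpha^{-1}\mathbf{I}-\K)h^k .
\]
For $k\ge1$, \eqref{eq:sub} and \eqref{eq:quad} give
\[
E_k\le\Phi(s^{k+1},c^k)=E_{k+1}-(h^k)^T\left(\alpha^{-1}\mathbf{I}-\tfrac12\K\right)h^k .
\]
The matrix in parentheses is positive definite, so $E_k$ is non-decreasing. By Lemma~\ref{lem}(a), $c^k$ is bounded and $E_k$ converges, which forces $h^k\to0$. Thus $s^k-\K c^k\to0$, and Lemma~\ref{lem}(b) applies.
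\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cd}]
By \eqref{eq:res}, the update of index $i=i_k$ says that
\[
-c_i^{k+1}\in\partial f_i\left(k_i^Tc^k+k_{ii}h_i^k\right)=\partial f_i\left(k_i^Tc^{k+1}\right).
\]
For $k\ge T$ and each index $i$, record the $i$-th prediction just after the latest update of $c_i$:
\[
s_i^k:=k_i^Tc^{\tau_i(k)},\qquad \tau_i(k):=\max\{\tau\le k:\ i_{\tau-1}=i\}.
\]
Since $c_i$ has not changed since then, $-c_i^k\in\partial f_i(s_i^k)$. Adding these $\ell$ subgradient inequalities gives $-c^k\in\partial f(s^k)$.

The vector $h^k$ vanishes outside the coordinate $i=i_k$, and $s^{k+1}-\K c^{k+1}$ vanishes in that coordinate. Therefore \eqref{eq:sub} and \eqref{eq:quad} give
\[
E_k\le\Phi(s^{k+1},c^k)=E_{k+1}-\frac{k_{ii}}{2}\|h^k\|_2^2 .
\]
By Lemma~\ref{lem}(a), $c^k$ is bounded and $E_k$ converges. As $\min_ik_{ii}>0$, this forces $h^k\to0$.

Finally, $k-\tau_i(k)<T$ for every $i$, so $c^k-c^{\tau_i(k)}\to0$. Hence $s^k-\K c^k\to0$, and Lemma~\ref{lem}(b) applies.
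\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Choose $T$ so that the first $T$ iterations select all indices. The preceding proof then applies up to its last paragraph. Thus $E_k$ is non-decreasing and convergent, and $\|c^k\|_2\le R$ for some $R$. It remains to show that $r^k:=s^k-\K c^k\to0$.

Each index is selected infinitely often, so $m(k):=\min_i\tau_i(k)\to\infty$. We consider only $k$ with $m(k)\ge T$, and note that $\varepsilon_k:=E_k-E_{m(k)}\to0$. Fix $i$, and put $\tau=\tau_i(k)$ and $h=c^k-c^\tau$. By \eqref{eq:sub} and \eqref{eq:quad},
\[
E_{m(k)}\le E_\tau\le\Phi(s^k,c^\tau)=E_k-h^Tr^k-\frac{h^T\K h}{2}.
\]
Here $|h_j|\le2R$, and $h_j=0$ unless $\tau_j(k)>\tau$. Also $r_i^k=-k_i^Th$. The Cauchy--Schwarz inequality for $\K$ now yields
\[
(r_i^k)^2\le k_{ii}\,h^T\K h\le2k_{ii}\Big(\varepsilon_k+2R\sum_{j:\ \tau_j(k)>\tau_i(k)}|r_j^k|\Big).
\]
For each $k$, list the numbers $|r_i^k|$ as $\rho_1^k,\ldots,\rho_\ell^k$, in decreasing order of the distinct times $\tau_i(k)$. With $\kappa=\max_ik_{ii}$, we obtain
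\[
(\rho_p^k)^2\le2\kappa\Big(\varepsilon_k+2R\sum_{q<p}\rho_q^k\Big),\qquad p=1,\ldots,\ell .
\]
By induction on $p$, each $\rho_p^k$ tends to zero as $k\to\infty$. Hence $r^k\to0$, and Lemma~\ref{lem}(b) applies.
\end{proof}

\end{document}
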